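\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\mZ}{\mathsf{Z}}

\title{Limits of Kernel Discrepancy-Based Rerandomization\\ for Factorial Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
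\maketitle

\begin{abstract}
This paper studies how far kernel discrepancy-based rerandomization can be tightened when an experiment has $L$ treatment groups of equal size and some contrasts matter more than others.
For a finite-rank kernel, fixed $L$, and i.i.d.\ covariates satisfying a density condition, we determine, up to its boundary, the region of exponential rates at which the discrepancies of orthogonal contrasts can vanish together.
For a $2^s$ factorial experiment this region is a matroid polytope, the convex hull of the independent sets of effects.
In this setting all $s$ main effects can be balanced with the optimal two-group exponent.
A design that treats all labels symmetrically, or that assigns one factor per layer by independent splits along a binary tree, loses a factor of at least $(2^s-1)/s$ in the exponent.
For arbitrary kernels and covariates, under an additive response model, we construct an unbiased polynomial-time design for any number of replicates.
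A worst-case lower bound matches it up to a constant for every family of effects of bounded order.
\end{abstract}

\section{Introduction}

A factorial experiment estimates many effects from one assignment of its test units.
Each effect compares a different half of the units with the other half, and so each has its own covariate imbalance.
This paper asks how small these imbalances can be at the same time.

Rerandomization \citep{MR12} draws assignments until a balance criterion is met.
\citet{LK19} measure balance by a kernel discrepancy, which bounds the variance of the difference-in-means estimator.
Their criterion covers any number $L$ of groups and is invariant under relabeling the groups.
For $L=2^s$ they also propose a composite strategy that halves the units repeatedly along a binary tree.
Their variance bound improves as the critical value decreases, but it does not say how small that value can be or whether the important effects could be balanced better.

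Criteria that favor some factorial effects were developed by \citet{BDR16}, \citet{LDR20} and \citet{HD26}.
These works study the gain from a prescribed acceptance probability.
The point at which no acceptable assignment remains has been studied under the name of number partitioning.
For two groups, $N$ units and $m$ standard normal covariates, the smallest maximum difference between group totals has order $\sqrt N\,2^{-N/m}$.
See \citet{KKLO86} for $m=1$, \citet{C09} for fixed $m$, and \citet{TMR20} for $m=o(N)$.
\citet{K18} showed that optimizing a finite-dimensional kernel criterion can give exponentially small imbalance.
For $L$ groups and one covariate, \citet{BME03} located the threshold by methods of statistical physics, and \citet{BK07} proved a Poisson limit for groups of equal size.
These results require the same accuracy of every contrast.
For arbitrary covariates and two groups, the Gram--Schmidt walk \citep{BDGL19,HSSZ24} gives finite-sample variance bounds, and \citet{Cy26} studies kernelized and matched versions of it.

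In this paper, each contrast has its own critical value.
For a finite-rank kernel, fixed $L$, and i.i.d.\ covariates satisfying Assumption~\ref{ass:cov}, Theorem~\ref{thm:general} determines which exponential rates of decay are attainable, apart from the boundary case.
It recovers the exponents above, and to our knowledge it is the first such result for unequal rates.
Comparing the acceptance probability with the number of assignments gives the wrong answer in general, because every partition of the treatment settings imposes its own constraint.
For a $2^s$ experiment, Theorem~\ref{thm:matroid} reduces these constraints to a simple rule: the exponents of any family of effects must add up to at most its rank over $\mathbb F_2$.
The best common exponent for a family $\cE$ is therefore $1/\Delta(\cE)$, where $\Delta(\cE)$ is the largest ratio of size to rank among its subfamilies.

The same quantity governs arbitrary kernels and covariates.
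Consider an additive response model and effects of order at most $r$.
Theorems~\ref{thm:design} and~\ref{thm:lower} show that the optimal worst-case covariate error, suitably normalized, lies between $\Delta(\cE)/(320N^2)$ and $2r\Delta(\cE)/N^2$ for every number of replicates.
For main effects the cost does not grow with the number of factors.
For label-symmetric designs, and for tree designs with one factor per layer, it grows at least in proportion to $2^s$.
All proofs are given in the Supplementary Material.

\section{Preliminary: Kernel Discrepancy of a Contrast}

There are $N=nL$ test units with covariates $\mZ=(z_1,\ldots,z_N)$.
Let $\cX$ be the set of assignments $X=(X_1,\ldots,X_N)$ that give each of the $L\ge2$ treatment settings to exactly $n$ units.
A \emph{design} is any distribution on $\cX$, and it may depend on $\mZ$.
Let $K$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\cH$.
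The variation $V(f)$ of $f\in\cH$ is the minimum of $\|f-b\|_{\cH}$ over the constant functions $b\in\cH$.
All statements about estimation refer to the following model of \citet{LK19}.

\begin{assumption}\label{ass:model}
Under setting $q$, unit $i$ has response $Y_i(q)=\alpha_q+f(z_i)+\epsilon_i$ with $f\in\cH$.
The errors are i.i.d.\ with mean $0$ and variance $\sigma^2$, and they are independent of $(\mZ,X)$.
\end{assumption}

We give functions on the settings the inner product $L^{-1}\sum_q c(q)c'(q)$.
A \emph{contrast} is a function $c$ of norm one with $\sum_qc(q)=0$.
The estimator of $\tau_c=L^{-1}\sum_qc(q)\alpha_q$ is $\hat\tau_c=N^{-1}\sum_ic(X_i)Y_i(X_i)$, and
\[
\E[(\hat\tau_c-\tau_c)^2\mid\mZ]=R_c(f)+\frac{\sigma^2}{N},\qquad
R_c(f)=\E\Big[\Big(\frac1N\sum_{i=1}^Nc(X_i)f(z_i)\Big)^2\,\Big|\,\mZ\Big].
\]
Only the \emph{covariate error} $R_c(f)$ depends on the design.
Define the discrepancy of $c$ by
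\[
D_c(X)=\Big\|\frac1N\sum_{i=1}^Nc(X_i)K(\cdot,z_i)\Big\|_{\cH}.
\]
The Cauchy--Schwarz inequality gives $R_c(f)\le V(f)^2\,\E[D_c^2\mid\mZ]$.

Let $F_q$ and $F$ be the empirical covariate distributions of group $q$ and of all units, and let $D(F_q,F;K)=\|\int K(\cdot,z)\,{\rm d}(F_q-F)(z)\|_{\cH}$.
By Parseval's identity, the balance statistic of \citet{LK19} equals
\begin{equation}\label{eq:parseval}
\sum_{q=1}^LD^2(F_q,F;K)=L\sum_{j=1}^{L-1}D_{c_j}^2(X)
\end{equation}
for any orthonormal contrasts $c_1,\ldots,c_{L-1}$.

\section{Attainable Critical Values}\label{sec:critical}

In this section and the next, $L$ is fixed, $N\to\infty$, and the covariates are random.

\begin{assumption}\label{ass:cov}
The $z_i$ are i.i.d.\ and $K(z,t)=1+\Phi(z)^\top\Phi(t)$ with $\Phi(z)\in\R^m$. One of the following holds.
\begin{enumerate}
\item[(a)] The dimension $m$ and the law of $\Phi(z_1)$ are fixed. This law has finite second moments, and some convolution power of it has a bounded density.
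\item[(b)] $\Phi(z_1)\sim\mathcal N(0,\mI_m)$ and $m=o(N)$.
\end{enumerate}
\end{assumption}

Case (a) covers the linear kernel when $z_1$ has a bounded density and finite second moments.
It covers every polynomial kernel $(1+z^\top t)^\nu$ when $z_1$ has a bounded density with bounded support (Lemma~\ref{lem:poly}).

Fix orthonormal contrasts $c_1,\ldots,c_k$ and exponents $\theta_1,\ldots,\theta_k>0$.
Consider the criterion
\begin{equation}\label{eq:criterion}
\phi_\theta(\mZ,X)=1\quad\Longleftrightarrow\quad D_{c_j}^2(X)\le\frac mN\,4^{-\theta_jN/m}\quad\text{for }j=1,\ldots,k.
\end{equation}
The factor $m/N$ is the order of $D_c^2$ under complete randomization.
Let $p_N=p_N(\mZ)$ be the fraction of assignments in $\cX$ that are accepted.

For a partition $\cP$ of the $L$ settings, let $\cA_\cP$ be the space of functions that are constant on its blocks.
Put $\cU_t=\operatorname{span}\{c_j:\theta_j>t\}$ and define
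\[
H(\cP)=\sum_{B\in\cP}\frac{|B|}{L}\log_2\frac{L}{|B|},\qquad
\Theta(\cP)=\int_0^\infty\dim(\cU_t\cap\cA_\cP)\,{\rm d}t.
\]
The entropy $H(\cP)$ is the number of bits per unit available for assigning units to blocks.
The quantity $\Theta(\cP)$ is the total accuracy demanded of the contrasts that depend only on the blocks.

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{ass:cov} holds.
\begin{enumerate}
\item[(i)] If $\Theta(\cP)>H(\cP)$ for some partition $\cP$, then $\Pr(p_N=0)\to1$.
\item[(ii)] If $\Theta(\cP)<H(\cP)$ for every partition with at least two blocks, then $\Pr(p_N>0)\to1$ and $-N^{-1}\log_2p_N\to\sum_j\theta_j$ in probability.
\end{enumerate}
\end{theorem}

Part (i) concerns every assignment, so it also limits designs obtained by optimization.
Equal exponents give the smallest critical value that the criterion of \citet{LK19} can use.

\begin{corollary}\label{cor:total}
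Under Assumption~\ref{ass:cov},
\[
\min_{X\in\cX}\sum_{q=1}^LD^2(F_q,F;K)=\frac mN\,L^{-(2+o_P(1))N/((L-1)m)}.
\]
\end{corollary}

\section{Critical Values for Factorial Experiments}\label{sec:factorial}

From now on $L=2^s$ and the settings are the vectors $q\in\{-1,1\}^s$.
An \emph{effect} is a nonempty set $S\subseteq\{1,\ldots,s\}$.
Its order is $|S|$ and its contrast is $\chi_S(q)=\prod_{a\in S}q_a$.
We write $D_S$, $R_S$ and $\hat\tau_S$ for the corresponding quantities, so that $2\hat\tau_S$ is the usual difference in means.

The subsets of $\{1,\ldots,s\}$ form a vector space over $\mathbb F_2$ under symmetric difference.
Its subspaces $\cG$ are the families that are closed under generalized interaction.
Define
\begin{equation}\label{eq:polytope}
\cR_s=\Big\{(\theta_S)_{S\ne\emptyset}:\ \theta_S\ge0,\quad\sum_{S\in\cG\setminus\{\emptyset\}}\theta_S\le\dim\cG\ \text{ for every subspace }\cG\Big\}.
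\end{equation}
By the matroid polytope theorem of \citet{E70}, $\cR_s$ is the convex hull of the indicator vectors of the linearly independent families of effects.
In \eqref{eq:criterion}, we leave the effects with $\theta_S=0$ unconstrained.

\begin{theorem}\label{thm:matroid}
Suppose that Assumption~\ref{ass:cov} holds and $\theta\ge0$.
If $\theta\notin\cR_s$, then $\Pr(p_N=0)\to1$.
If the inequality in \eqref{eq:polytope} is strict for every $\cG$ of positive dimension, then $\Pr(p_N>0)\to1$ and $-N^{-1}\log_2p_N\to\sum_S\theta_S$ in probability.
\end{theorem}

Reversing the two levels of a factor leaves every $D_S$ unchanged, and it changes the sign of $\sum_i\chi_S(X_i)f(z_i)$ when $S$ contains that factor.
Hence rerandomization with $\phi_\theta$ estimates every effect without bias whenever $p_N>0$.

For a nonempty family $\cE$ of effects, define its density and its minimax covariate error by
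\[
\Delta(\cE)=\max_{\dim\cG\ge1}\frac{|\cE\cap\cG|}{\dim\cG},\qquad
R^*(\cE)=\inf_{\text{designs}}\ \max_{S\in\cE}\ \sup_{V(f)\le1}R_S(f).
\]

\begin{corollary}\label{cor:family}
Under Assumption~\ref{ass:cov},
\[
\min_{X\in\cX}\max_{S\in\cE}D_S^2(X)=\frac mN\,4^{-(1/\Delta(\cE)+o_P(1))N/m}.
\]
If also $m\log m=o(N)$, then $R^*(\cE)=N^{-1}4^{-(1/\Delta(\cE)+o_P(1))N/m}$.
The family $\cE_r$ of all effects of order at most $r$ has $\Delta(\cE_r)=s^{-1}\sum_{i=1}^r\binom si$.
\end{corollary}

In particular, $\Delta(\cE_1)=1$ and $\Delta(\cE_s)=(L-1)/s$.

\medskip
\noindent{\bf Example 1.}
Take $s=5$, as in the school experiment of \citet{BDR16} and \citet{LK19}.
Give exponent $u$ to the five main effects, $v$ to the ten two-factor interactions, and $0$ to the other effects.
This vector is in $\cR_5$ exactly when $u,v\ge0$ and
\[
u+2v\le1,\qquad v\le2/5.
\]
The first inequality comes from the whole space, and the second from the four-dimensional subspace of effects of even order.
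For sufficiency it is enough to check two corners.
The corner $(1,0)$ is the basis of main effects.
The corner $(1/5,2/5)$ is the average of the basis $\{1\},\{1,2\},\{2,3\},\{3,4\},\{4,5\}$ over permutations of the factors.

For $u=0$ and $2/5<v<1/2$, the expected number of acceptable assignments is $2^{(5-10v+o(1))N}$.
This is exponentially large, and yet with probability tending to one there is no acceptable assignment.

\section{General Kernels and Covariates}\label{sec:general}

The acceptance probability in Theorem~\ref{thm:matroid} is exponentially small, so that theorem is a benchmark and does not give an algorithm.
We now drop Assumption~\ref{ass:cov} and give a design that can be sampled efficiently.

\subsection{Upper and Lower Bounds}

The kernel is now arbitrary, which includes the $\mathcal L_2$-discrepancy kernel of \citet{LK19}.
Let
\[
\delta^2=\max_{i,i'}\{K(z_i,z_i)-2K(z_i,z_{i'})+K(z_{i'},z_{i'})\}.
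\]
Our design also follows a binary tree.
It splits all nodes of a layer jointly, so that an imbalance in one node can cancel an imbalance in another.

\begin{theorem}\label{thm:design}
Let $K$, $\mZ$, $s\ge1$, $n\ge1$ and $\theta\in\cR_s$ be arbitrary.
Under Assumption~\ref{ass:model}, there is a design for which every $\hat\tau_S$ is unbiased and
\[
R_S(f)\le\frac{2|S|}{\theta_S}\cdot\frac{\delta^2V(f)^2}{N^2}\qquad\text{for all }f\in\cH\text{ and all }S\text{ with }\theta_S>0.
\]
It can be sampled from the kernel matrix with a number of arithmetic operations polynomial in $N$.
\end{theorem}

For given $s$ and $n$, let $\Pi(\cE)$ be the supremum of $N^2R^*(\cE)/\delta^2$ over all kernels and all covariates, of any dimension, with $\delta>0$.

\begin{theorem}\label{thm:lower}
For all $s,n\ge1$ and every nonempty family $\cE$ of effects of order at most $r$,
\[
\frac{\Delta(\cE)}{320}\le\Pi(\cE)\le2r\,\Delta(\cE).
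\]
The lower bound already holds for the linear kernel with $\lceil4N/\Delta(\cE)\rceil$ covariates.
\end{theorem}

For each fixed $r$, it follows that $\Pi(\cE_r)$ has exact order $s^{r-1}$, uniformly in $n$.

\subsection{Comparison with Symmetric and Composite Rerandomization}

Call a design \emph{label-symmetric} if it is invariant under all permutations of the $L$ settings.
Call it a \emph{tree design} if it assigns factors $1,\ldots,s$ in turn as follows: given the first $j-1$ factors, their cells are halved independently, and each split is as likely as its mirror image.
The direct criterion of \citet{LK19} gives a label-symmetric design.
Their composite strategy, run layer by layer with layer $j$ setting factor $j$, is a tree design.
If its leaves are labeled uniformly at random instead, it is label-symmetric.

\begin{proposition}\label{prop:tree}
For every label-symmetric design, every tree design, and every $f$,
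\[
\max_{S\in\cE_1}R_S(f)=\max_{S\in\cE_s}R_S(f).
\]
\end{proposition}

Whatever their critical values, such designs can balance the main effects only as well as they balance all $L-1$ effects.
Under Assumption~\ref{ass:cov} with $m\log m=o(N)$, Corollary~\ref{cor:family} shows that their worst main effect has
\[
\sup_{V(f)\le1}R_S(f)\ge N^{-1}4^{-(s/(L-1)+o_P(1))N/m},
\]
whereas the optimum is $N^{-1}4^{-(1+o_P(1))N/m}$.
A loss also occurs with a single binary covariate.

\medskip
\noindent{\bf Example 2.}
Use the linear kernel on $\R$, and let $L/2$ units have $z_i=1$ and the others $z_i=0$.
Take $f(z)=z$, so that $\delta=V(f)=1$.
If $n_q$ of the units with $z_i=1$ receive setting $q$, then Parseval's identity and $n_q^2\ge n_q$ give
\[
\sum_{S\ne\emptyset}\Big(\sum_i\chi_S(X_i)z_i\Big)^2=L\sum_qn_q^2-\frac{L^2}4\ge\frac{L^2}4.
\]
Every design therefore has an effect with $R_S(f)\ge L/(4N^2)$.
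For a label-symmetric or tree design, some main effect has this property.
Theorem~\ref{thm:design} gives $R_S(f)\le2/N^2$ for all main effects, which is smaller by a factor of at least $2^{s-3}$.
The example also shows that $\Pi(\cE_s)\ge L/4\ge s\Delta(\cE_s)/4$, so the factor $r$ in Theorem~\ref{thm:lower} cannot be removed in general.

\section{Conclusion}

The effects of a factorial experiment compete for covariate balance through their linear dependence over $\mathbb F_2$.
For finite-rank kernels and the random covariates of Assumption~\ref{ass:cov}, the matroid polytope describes the attainable exponents up to its boundary.
In the worst case over kernels and covariates, the density $\Delta(\cE)$ determines the optimal error up to a constant times the largest order in $\cE$.
Label symmetry is natural when all comparisons matter equally, but it is costly when the main effects have priority.
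We have not determined the attainable region for a fixed kernel of infinite rank, such as the $\mathcal L_2$-discrepancy kernel, or the behavior on the boundary of $\cR_s$.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section*{S1. Proofs and Derivations}

\subsection*{Notation and Two Lemmas}

Suppose that Assumption~\ref{ass:cov} holds.
The letter $C$ denotes constants that may change from line to line.
They do not depend on $N$, and in case (b) they do not depend on $m$.
In both cases $C^m=2^{o(N)}$.

The covariance matrix $\Sigma$ of $\Phi(z_1)$ is nonsingular, since a convolution power has a density.
Put
\[
\xi_i=\Sigma^{-1/2}(\Phi(z_i)-\E\Phi(z_i)),\qquad W_c(X)=N^{-1/2}\sum_ic(X_i)\xi_i\in\R^m.
\]
Because $\sum_ic(X_i)=0$, there is a constant $\kappa\in(0,1]$ with
\begin{equation}\label{eq:white}
\kappa|W_c(X)|\le\sqrt N\,D_c(X)\le\kappa^{-1}|W_c(X)|.
\end{equation}
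Let $h_u$ be the density of $u^{-1/2}(\xi_1+\cdots+\xi_u)$.
In case (b) it is the standard normal density.
In case (a), the local limit theorem \citep[Theorem~19.1]{BR76} states that $h_u$ exists for large $u$ and converges uniformly to the standard normal density.
It also converges in $L^1$ by Scheff\'e's lemma.
In both cases $h_u\le1$ for all large $u$.

\begin{lemma}\label{lem:pivot}
Let $\mA$ be a $u\times v$ matrix of rank $u$, and let $\mu$ be the largest absolute value of its $u\times u$ minors.
Let $g_1,\ldots,g_v$ be functions on $\R^m$.
The image of the signed measure $\prod_lg_l(t_l)\,{\rm d}t_l$ under $(t_l)_{l\le v}\mapsto(\sum_l\mA_{al}t_l)_{a\le u}$ has a density bounded in absolute value by
$\mu^{-m}\prod_l\max(\|g_l\|_1,\|g_l\|_\infty)$.
\end{lemma}

\begin{proof}
Choose $u$ columns whose minor has absolute value $\mu$, and fix the other variables.
The map is then an affine bijection with Jacobian $\mu^m$.
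Bound the $u$ chosen factors by their suprema and integrate the other factors.
\end{proof}

\begin{lemma}\label{lem:ball}
Fix $\eta>0$, $b>0$ and a $u\times v$ matrix $\mA$ of rank $u$.
Let $I_1,\ldots,I_v$ be disjoint sets of at least $\eta N$ units each, and put $T_l=N^{-1/2}\sum_{i\in I_l}\xi_i$.
Let $U_1,\ldots,U_u$ be random vectors determined by the remaining units.
For large $N$ and all real $t_1,\ldots,t_u$,
\[
\Pr\Big(\Big|U_a+\sum_l\mA_{al}T_l\Big|\le b\sqrt m\,2^{-t_aN/m}\text{ for all }a\Big)\le C^m2^{-N\sum_at_a}.
\]
\end{lemma}

\begin{proof}
Condition on the remaining units.
Each $T_l$ has density at most $\eta^{-m/2}$, so the joint density of the $u$ vectors is at most $C^m$ by Lemma~\ref{lem:pivot}.
A ball of radius $\rho\sqrt m$ in $\R^m$ has volume at most $(\sqrt{2\pi e}\,\rho)^m$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:general}}

\begin{proof}[Proof of (i)]
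The spaces $\cU_t\cap\cA_\cP$ are nested.
Choose a basis $g_1,\ldots,g_u$ of $\cU_0\cap\cA_\cP$ that consists of unit vectors and contains a basis of each of these spaces.
Let $t_a$ be the smallest $\theta_j$ for which $c_j$ occurs in the expansion of $g_a$.
Then $g_a\in\cU_t$ exactly when $t<t_a$, and hence $\sum_at_a=\Theta(\cP)$.
If $X$ is accepted, \eqref{eq:white} and the triangle inequality give
\begin{equation}\label{eq:coarse}
|W_{g_a}(X)|\le\kappa^{-1}\sqrt{km}\,2^{-t_aN/m},\qquad a=1,\ldots,u.
\end{equation}
This event depends on $X$ only through the sets $I_B=\{i:X_i\in B\}$, $B\in\cP$.
The number of possible families $(I_B)$ is a multinomial coefficient, which is at most $2^{NH(\cP)}$.
Each $I_B$ has at least $N/L$ units, and the matrix of values of the $g_a$ on the blocks has rank $u$.
By Lemma~\ref{lem:ball}, each family satisfies \eqref{eq:coarse} with probability at most $C^m2^{-N\Theta(\cP)}$.
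Thus $\Pr(p_N>0)\le C^m2^{N(H(\cP)-\Theta(\cP))}\to0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Write $\bar\theta=\sum_j\theta_j$.
The preceding probability estimate, applied to the partition into singletons, gives $\E p_N\le C^m2^{-N\bar\theta}$.
Markov's inequality then gives the required upper bound on $p_N$.
For the lower bound we use the second moment method, as \citet{KKLO86} and \citet{TMR20} do for two groups.

Let $\mathcal B=\prod_{j=1}^k[-\rho_j,\rho_j]\subseteq[-1,1]^k$, where $\rho_j=\kappa2^{-\theta_jN/m}$.
Call $X$ \emph{good} if each of the $m$ rows of the matrix $(W_{c_1}(X),\ldots,W_{c_k}(X))$ lies in $\mathcal B$.
Good assignments are accepted, by \eqref{eq:white}.
The probability $\psi$ that $X$ is good does not depend on $X\in\cX$.
The probability that $X$ and $X'$ are both good depends only on the table
\[
Q_{qq'}=N^{-1}\#\{i:X_i=q,\ X_i'=q'\},
\]
and we denote it by $\psi(Q)$.
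The fraction of good assignments has mean $\psi$ and second moment $\E\psi(Q)$, where $X$ and $X'$ are independent and uniform on $\cX$.
By Chebyshev's inequality, it suffices to prove
\begin{equation}\label{eq:goal}
\psi\ge C^{-m}2^{-N\bar\theta}\qquad\text{and}\qquad\E\psi(Q)\le(1+o(1))\psi^2.
\end{equation}
Put $\zeta=\max_{q,q'}|Q_{qq'}-L^{-2}|$ and $\beta=1/(2L^3)$.
Call $Q$ \emph{central} if $\zeta\le\beta$.

\smallskip
\emph{Step 1: the first moment and the central tables.}
Let $\psi^\circ$ and $\psi^\circ(Q)$ be the values of $\psi$ and $\psi(Q)$ when the $\xi_i$ are standard normal.
In that case the $m$ rows are independent $\mathcal N(0,\mI_k)$ vectors, so
\[
\psi^\circ\ge\Big((2\pi e)^{-k/2}\prod_j2\rho_j\Big)^m\ge C^{-m}2^{-N\bar\theta}.
\]
Corresponding rows for $X$ and $X'$ are jointly normal with cross-covariance matrix
\[
\mM_{jl}=\sum_{q,q'}(Q_{qq'}-L^{-2})c_j(q)c_l(q').
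\]
Its operator norm is at most $L^3\zeta$, which is at most $1/2$ for central $Q$.
Let $\ell_\mM(w,w')$ be the ratio of the joint density of these two rows to the product of their marginal densities.
It is smooth on the compact set $\|\mM\|\le1/2$, $w,w'\in[-1,1]^k$, and $\ell_0=1$.
Taylor's formula gives $(\ell_\mM+\ell_{-\mM})/2\le1+C\|\mM\|^2$ on this set.
Since $\ell_\mM(w,-w')=\ell_{-\mM}(w,w')$ and $\mathcal B=-\mathcal B$, we obtain
\begin{equation}\label{eq:central}
\psi^\circ(Q)\le(\psi^\circ)^2(1+C\|\mM\|^2)^m\le(\psi^\circ)^2\exp(Cm\zeta^2).
\end{equation}

Now consider case (a).
The $2k$ vectors $W_{c_j}(X)$, $W_{c_j}(X')$ are a linear image of the standardized sums of the $\xi_i$ over the $L^2$ cells of the table.
The matrix $\mA$ of this map has columns $\sqrt{Q_{qq'}}\,\big((c_j(q))_j,(c_j(q'))_j\big)$.
For central $Q$, each cell has at least $N/(2L^2)$ units and
\[
\mA\mA^\top=\begin{pmatrix}\mI&\mM\\\mM^\top&\mI\end{pmatrix}\succeq\tfrac12\mI.
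\]
By the Cauchy--Binet formula, the largest minor of $\mA$ is bounded away from zero.
Replace the $L^2$ cell densities by the normal density one at a time, and apply Lemma~\ref{lem:pivot} to each difference.
This shows that the joint density of the $2k$ vectors is within $o(1)$ of its normal counterpart, uniformly in the argument and in central $Q$.
The normal counterpart is bounded away from zero on $[-1,1]^{2km}$, because $m$ is fixed.
Hence $\psi(Q)=(1+o(1))\psi^\circ(Q)$ uniformly over central $Q$.
The same argument with the $L$ groups of $X$ gives $\psi=(1+o(1))\psi^\circ$.

This proves the first part of \eqref{eq:goal} in both cases.
Each $NQ_{qq'}$ is hypergeometric, so Hoeffding's inequality gives $\Pr(\sqrt N\zeta>t)\le2L^2e^{-2t^2}$.
Since $m/N\to0$, it follows that $\E\exp(Cm\zeta^2)\to1$.
By \eqref{eq:central}, the central tables contribute at most $(1+o(1))\psi^2$ to $\E\psi(Q)$.

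\smallskip
\emph{Step 2: a partition attached to a noncentral table.}
View $Q$ as the law of a pair $(q,q')$ with uniform marginals, and let $I(Q)$ be its mutual information in bits.
Given $X$, at most $2^{N(\log_2L-I(Q))}$ assignments $X'$ produce $Q$.
Also $|\cX|\ge L^N/(N+1)^L$.
So the table $Q$ has probability at most $(N+1)^L2^{-NI(Q)}$.

Let $\gamma>0$ be the minimum of $H-\Theta$ over partitions with at least two blocks.
Fix $\eta\in(0,1/(2L^2)]$ so small that ${\rm h}(L^2\eta)+L^2\eta\log_2L\le\gamma/2$, where ${\rm h}$ is the binary entropy function.
Form a bipartite graph by joining row $q$ to column $q'$ when $Q_{qq'}\ge\eta$.
Every row and column sums to $1/L$, so every vertex has an edge.
Let $\cP=\cP(Q)$ be the partition of the columns by connected component.

The pairs that are not edges have total mass at most $L^2\eta$.
Thus $q$ predicts the block of $q'$ with error probability at most $L^2\eta$, and Fano's inequality gives $I(Q)\ge H(\cP)-\gamma/2$.
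If $\cP$ has at least two blocks, then $I(Q)-\Theta(\cP)\ge\gamma/2$.
If $\cP$ has one block, then $\Theta(\cP)=0$, and Pinsker's inequality gives $I(Q)\ge2\beta^2$ for noncentral $Q$.
Therefore every noncentral table satisfies
\begin{equation}\label{eq:gap}
I(Q)-\Theta(\cP(Q))\ge\gamma':=\min(\gamma/2,\,2\beta^2)>0.
\end{equation}

\smallskip
\emph{Step 3: the joint probability for a noncentral table.}
List the contrasts in decreasing order of $\theta_j$.
Put $j$ in a set $J$ if $c_j$ is not in the span of $\cA_\cP$ and the earlier contrasts.
The $c_j$ with $j\in J$ are then linearly independent modulo $\cA_\cP$, and
\[
\#\{j\in J:\theta_j>t\}=\dim\cU_t-\dim(\cU_t\cap\cA_\cP).
\]
Integrating over $t$ gives $\sum_{j\in J}\theta_j=\bar\theta-\Theta(\cP)$.

Consider the functions $(q,q')\mapsto c_j(q)$ for $j\le k$ and $(q,q')\mapsto c_j(q')$ for $j\in J$.
We claim that they are linearly independent on the edges of the graph.
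Suppose that $g(q)=g'(q')$ on every edge, with $g\in\cU_0$ and $g'\in\operatorname{span}\{c_j:j\in J\}$.
Then $g'$ is constant on the columns of each component, so $g'\in\cA_\cP$ and hence $g'=0$.
Every row has an edge, so $g=0$ as well, and the claim follows.

Apply Lemma~\ref{lem:ball} to the vectors $W_{c_j}(X)$ for $j\le k$ and $W_{c_j}(X')$ for $j\in J$, taking the sets $I_l$ to be the cells that are edges.
Only finitely many graphs occur, so the constant is uniform in $Q$.
With the first part of \eqref{eq:goal}, we obtain
\[
\psi(Q)\le C^m2^{-N(2\bar\theta-\Theta(\cP))}\le C^m2^{N\Theta(\cP)}\psi^2.
\]
There are at most $(N+1)^{L^2}$ tables.
By \eqref{eq:gap}, the noncentral ones contribute at most
\[
(N+1)^{L^2+L}C^m2^{-\gamma'N}\psi^2=o(\psi^2)
\]
to $\E\psi(Q)$.
This completes the proof of \eqref{eq:goal}.
\end{proof}

\subsection*{Lemma \ref{lem:sym} and Proof}

The next lemma applies the uncrossing argument familiar from submodular optimization.

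\begin{lemma}\label{lem:sym}
Let $\Gamma$ be a group of permutations of the settings that preserves every $\cU_t$.
Call a partition invariant if $\Gamma$ permutes its blocks.
If $\Theta<H$ for all invariant partitions with at least two blocks, then $\Theta<H$ for all partitions with at least two blocks.
\end{lemma}

\begin{proof}
Choose $\lambda>1$ such that $\Psi=\lambda\Theta-H$ is nonpositive on all invariant partitions.
For partitions $\cP$ and $\cP'$, let $\cP\vee\cP'$ be their common refinement and $\cP\wedge\cP'$ their finest common coarsening.
Then $\cA_{\cP\wedge\cP'}=\cA_\cP\cap\cA_{\cP'}$ and $\cA_{\cP\vee\cP'}\supseteq\cA_\cP+\cA_{\cP'}$.
The dimension formula for the sum of $\cU_t\cap\cA_\cP$ and $\cU_t\cap\cA_{\cP'}$, integrated over $t$, gives
\[
\Theta(\cP\vee\cP')+\Theta(\cP\wedge\cP')\ge\Theta(\cP)+\Theta(\cP').
\]
The block of a uniform setting in $\cP\wedge\cP'$ is a function of its block in $\cP$, and also of its block in $\cP'$.
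Its entropy is therefore at most the mutual information of those two blocks, that is,
\[
H(\cP\vee\cP')+H(\cP\wedge\cP')\le H(\cP)+H(\cP').
\]
Hence $\Psi(\cP\vee\cP')+\Psi(\cP\wedge\cP')\ge\Psi(\cP)+\Psi(\cP')$, and the common refinement of two maximizers of $\Psi$ is a maximizer.
Since $\Gamma$ preserves $\Psi$, the common refinement of all maximizers is an invariant maximizer.
Thus $\Psi\le0$ everywhere, and $\Theta\le H/\lambda<H$ whenever there are at least two blocks.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:total}}

\begin{proof}
Take $k=L-1$ and a common exponent $\theta$, and let $\Gamma$ be the full symmetric group.
The only invariant partition with at least two blocks consists of singletons.
It has $\Theta=(L-1)\theta$ and $H=\log_2L$.
By Theorem~\ref{thm:general} and Lemma~\ref{lem:sym}, the threshold for the existence of an acceptable assignment is $\theta=\log_2L/(L-1)$.
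By \eqref{eq:parseval}, the statistic lies between $L\max_jD_{c_j}^2$ and $L^2\max_jD_{c_j}^2$.
These constant factors are absorbed in the exponent because $N/m\to\infty$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:matroid} and Corollary \ref{cor:family}}

\begin{proof}[Proof of Theorem \ref{thm:matroid}]
Let $\Gamma=\{-1,1\}^s$ act on itself by multiplication.
It sends $\chi_S$ to $\pm\chi_S$, so it preserves every $\cU_t$.
Let $B$ be the block of the identity in an invariant partition.
For $q\in B$, the set $qB$ is a block containing $q$, so $qB=B$.
Hence the invariant partitions are exactly the partitions into cosets of a subgroup $B$.

For such a partition $\cP$, the space $\cA_\cP$ is spanned by the $\chi_S$ with $S$ in the subspace $\cG=\{S:\chi_S=1\text{ on }B\}$.
There are $2^{\dim\cG}$ cosets, and every subspace $\cG$ arises in this way.
Therefore
\[
H(\cP)=\dim\cG,\qquad\Theta(\cP)=\sum_{S\in\cG\setminus\{\emptyset\}}\theta_S.
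\]
The result follows from Theorem~\ref{thm:general} and Lemma~\ref{lem:sym}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:family}]
For the first claim, apply Theorem~\ref{thm:matroid} with a common exponent on $\cE$ and zero elsewhere.

For the second, put $D_*^2=\min_X\max_{S\in\cE}D_S^2(X)$.
A design supported on the minimizers gives $R^*(\cE)\le D_*^2$.
The coordinates $\Phi_a$ of $\Phi$ have $V(\Phi_a)\le1$, and every design satisfies
\[
\sum_{S\in\cE}\sum_{a=1}^mR_S(\Phi_a)=\sum_{S\in\cE}\E[D_S^2\mid\mZ]\ge D_*^2.
\]
Thus $R^*(\cE)\ge D_*^2/(m|\cE|)$, and the factor $m|\cE|$ is $4^{o(N/m)}$.

Finally, a subspace of dimension $h$ restricts injectively to some set of $h$ factors.
Restriction does not increase the order, so the subspace contains at most $\sum_{i=1}^r\binom hi$ members of $\cE_r$.
The quantity $h^{-1}\binom hi=i^{-1}\binom{h-1}{i-1}$ is nondecreasing in $h$.
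Hence the whole space attains the maximum in $\Delta(\cE_r)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:design}}

We use the following result of \citet{HSSZ24}, with their robustness parameter equal to $1/2$.
Let $(b_e)$ be finitely many vectors of norm at most $\delta>0$, with Gram matrix $\mathsf G$.
The Gram--Schmidt walk samples, in polynomial time, signs $(x_e)$ with mean zero and covariance matrix at most $2(\mI+\delta^{-2}\mathsf G)^{-1}$.
In particular,
\begin{equation}\label{eq:gsw}
\E\Big\langle\sum_ex_eb_e,\,v\Big\rangle^2\le2\delta^2\|v\|^2\qquad\text{for every }v.
\end{equation}
If all the $b_e$ vanish, we use independent fair signs.

\begin{proof}
Put $\omega_S=\theta_S/|S|$.
The subsets of a set $A$ of factors form a subspace of dimension $|A|$, so
\[
\sum_{a\in A}\ \sum_{S:\,a\in S\subseteq A}\omega_S=\sum_{\emptyset\ne S\subseteq A}\theta_S\le|A|.
\]
If $A$ is nonempty, some $a\in A$ therefore has inner sum at most one.
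Starting from the set of all factors, remove such a factor repeatedly, and number the factors in reverse order of removal.
Then $\sum_{S:\max S=j}\omega_S\le1$ for every $j$.

Suppose that factors $1,\ldots,j-1$ have been assigned and that each of their cells has $n2^{s-j+1}$ units.
Pair the units arbitrarily within each cell.
For a pair $e=(i,i')$ and an effect $S$ with $\max S=j$, let $a_{S,e}$ be the common value of $\chi_{S\setminus\{j\}}$ on the two units.
In a direct sum of copies of $\cH$, define
\[
b_e=\Big(\sqrt{\omega_S}\,a_{S,e}\,[K(\cdot,z_i)-K(\cdot,z_{i'})]\Big)_{S:\,\max S=j}.
\]
Then $\|b_e\|\le\delta$.
Run one walk on all $N/2$ pairs, and set factor $j$ to $x_e$ for unit $i$ and to $-x_e$ for unit $i'$.
Every cell is halved exactly, so after $s$ steps the assignment is in $\cX$.
The ordering and the Gram matrices can be computed in polynomial time because $2^s\le N$.

For $\max S=j$,
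\[
\sum_i\chi_S(X_i)f(z_i)=\sum_{e=(i,i')}x_e\,a_{S,e}\,[f(z_i)-f(z_{i'})].
\]
This sum has mean zero given the earlier factors, which proves unbiasedness.
Subtracting a constant from $f$ does not change the sum, so we may assume $\|f\|_\cH=V(f)$.
If $\omega_S>0$, the sum equals $\omega_S^{-1/2}\langle\sum_ex_eb_e,v\rangle$, where $v$ has $f$ in component $S$ and zero elsewhere.
Applying \eqref{eq:gsw} conditionally on the earlier factors gives $N^2R_S(f)\le2\delta^2V(f)^2/\omega_S$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Write $\Delta=\Delta(\cE)$.
The upper bound is Theorem~\ref{thm:design} with $\theta_S=1/\Delta$ on $\cE$ and zero elsewhere.

For the lower bound, choose $\cG$ with $h=\dim\cG$ and $k=|\cE\cap\cG|=h\Delta$.
Put $d=\lceil4N/\Delta\rceil$.
Since $\Delta\le(2^h-1)/h\le L/s$, we have $N/\Delta\ge ns\ge\max(1,\ln N)$.
Hence
\[
4\ln N\le d\le5N/\Delta,\qquad kd\ge4hN.
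\]
Draw the $z_i$ independently from $\mathcal N(0,\mI_d)$ and put $w_S(X)=\sum_i\chi_S(X_i)z_i$.
We use the Chernoff bounds $\Pr(\chi_u^2\le u/4)\le e^{-0.3u}$ and $\Pr(\chi_u^2\ge4u)\le e^{-0.8u}$ for a chi-square variable with $u$ degrees of freedom.

For $X\in\cX$, the $k$ columns $(\chi_S(X_i))_{i\le N}$ with $S\in\cE\cap\cG$ are orthogonal and have squared norm $N$.
So $N^{-1}\sum_{S\in\cE\cap\cG}|w_S(X)|^2$ is chi-square with $kd$ degrees of freedom.
These columns are determined by the $h$ columns of a basis of $\cG$, for which there are at most $2^{hN}$ possibilities.
Therefore
\begin{equation}\label{eq:allX}
\sum_{S\in\cE\cap\cG}|w_S(X)|^2\ge Nkd/4\qquad\text{for all }X\in\cX,
\end{equation}
except with probability at most $2^{hN}e^{-1.2hN}\le e^{-hN/2}\le e^{-1}$.
Also $\max_i|z_i|^2\le4d$, except with probability at most $Ne^{-0.8d}\le N^{-2}\le1/4$.
Fix covariates with both properties.
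For the linear kernel they satisfy $0<\delta^2\le16d\le80N/\Delta$.

Average \eqref{eq:allX} over an arbitrary design.
Some $S\in\cE$ and some coordinate $a$ then have $\E\,w_{S,a}^2\ge N/4$.
The $a$-th coordinate function $f$ has $V(f)=1$, and
\[
R_S(f)\ge\frac1{4N}\ge\frac{\Delta\,\delta^2}{320N^2}.\qedhere
\]
\end{proof}

\subsection*{Proof of Proposition \ref{prop:tree}}

\begin{proof}
Fix $j$, and let $X_{ij}$ be the level of factor $j$ for unit $i$.
For $v\in\{-1,1\}^{j-1}$, let $u_v$ be the sum of $X_{ij}f(z_i)$ over the units whose first $j-1$ levels equal $v$.
We claim that $\E[u_vu_{v'}\mid\mZ]=0$ for $v\ne v'$.
In a tree design, the $u_v$ are independent and centered given the earlier layers.
In a label-symmetric design, reversing factor $j$ only in cell $v$ is a permutation of the settings, and it negates $u_v$ while fixing $u_{v'}$.

If $\max S=j$, then $\sum_i\chi_S(X_i)f(z_i)=\sum_v\chi_{S\setminus\{j\}}(v)u_v$.
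Hence $N^2R_S(f)=\sum_v\E[u_v^2\mid\mZ]=N^2R_{\{j\}}(f)$, which proves the proposition.
\end{proof}

\subsection*{Lemma \ref{lem:poly} and Proof}

\begin{lemma}\label{lem:poly}
If $z_1\in\R^d$ has a bounded density with bounded support, then the kernel $(1+z^\top t)^\nu$ satisfies Assumption~\ref{ass:cov}(a) for every integer $\nu\ge1$.
\end{lemma}

\begin{proof}
The coordinates of $\Phi$ are positive multiples of the monomials of degrees $1$ to $\nu$, and they are bounded on the support.
The law of $z_1$ is at most a constant multiple of the uniform law on a ball.
Such domination passes to images and convolution powers, so we may assume that $z_1$ is uniform on a ball.
For a real polynomial $P$ of degree at most $\nu$ without constant term, the van der Corput estimate gives $|\E e^{{\rm i}P(z_1)}|\le C\|P\|^{-1/\nu}$, where $\|P\|$ is the sum of the absolute values of its coefficients \citep[Proposition~2.1]{SW01}.
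The characteristic function of $\Phi(z_1)$ is thus $O(|t|^{-1/\nu})$.
Its $(m\nu+1)$-th power is integrable on $\R^m$, so the corresponding convolution power has a bounded density.
\end{proof}

\end{document}
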